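\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Theorem}{{\bf Theorem}}
\newtheorem{Lemma}{{\bf Lemma}}
\newtheorem{Corollary}{{\bf Corollary}}
\newtheorem*{keywords}{\bf Keywords}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Sharp Splitting Rules for Bayes Cross-Validation\\ in Singular Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-validation trains a model on $m$ of $n$ samples and tests it on the rest.
For linear models it is consistent, as the marginal likelihood is, when
$m\to\infty$ and $m=o(n)$. For singular models, such as neural networks and
latent class models, the asymptotic theory has covered only leave-one-out
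cross-validation, and it has not been known which splits are consistent.

We determine these splits. Bayes cross-validation makes the same asymptotic
choice as the marginal likelihood, in every admissible family of analytic
models, if and only if $m\to\infty$ and $m=o(n/\log^2 n)$. The exact threshold
becomes $n/\log n$ under a parity condition on the singularities, and it becomes
$n$ when the real log canonical thresholds alone separate the models.

The method comes from the widely applicable Bayesian information criterion, with
the training fraction $m/n$ in the role of the inverse temperature. As one step,
we prove that the Bayes learning curve is
$\lambda/n-(\mu-1)/(n\log n)+o(1/(n\log n))$, where $\lambda$ is the real log
canonical threshold and $\mu$ is its multiplicity. The second term had been
derived under the hypothesis that an asymptotic expansion exists.
\end{abstract}

\begin{keywords}
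Cross-validation, Model selection consistency, Singular learning theory,
Learning curve
\end{keywords}

\section{Introduction}

In neural networks, reduced rank regressions and latent class models, different
parameters can give the same distribution, and the Fisher information can
degenerate. Such models are called singular. Because counting parameters does not
measure their complexity, they are usually compared by the marginal likelihood or
by cross-validation. This paper determines when these two methods agree.

Let $X_1,\dots,X_n$ be independent samples from a density $q(x)$. Let $p(x|w)$ be
a model with a prior $\varphi(w)$. Its free energy is
\[
{\cal F}=-\log\int\prod_{i=1}^n p(X_i|w)\,\varphi(w)\,dw .
\]
For $S\subset\{1,\dots,n\}$, let $p(x|X_S)$ be the Bayes predictive density given
the samples in $S$. The cross-validation loss with training size $m$ is
\begin{equation}\label{eq:CV}
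\CV(m)=-\frac{1}{\binom nm(n-m)}\sum_{|S|=m}\ \sum_{i\notin S}\log p(X_i|X_S).
\end{equation}

The behavior of the free energy is known \citep{W2001,W2009,W2010b}:
\begin{equation}\label{eq:F}
{\cal F}=nL_n(w_0)+\lambda\log n-(\mu-1)\log\log n+O_p(1).
\end{equation}
Here $L_n(w_0)$ is the empirical loss of an optimal parameter, $\lambda$ is the
real log canonical threshold (RLCT), and $\mu$ is its multiplicity. Among models
that contain the truth, the marginal likelihood therefore chooses the smallest
$\lambda$, and breaks ties by the largest $\mu$. The singular BIC of
\citet{Drton} is built on this ordering.

For cross-validation the outcome depends on $m$. In linear regression,
\citet{Shao93,Shao97} and \citet{Zhang} showed that consistency requires
$m/n\to0$, and that a training size of about $n/\log n$ imitates BIC. The choice
of $m$ for Bayes cross-validation was studied in normal linear models by
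\citet{Chakrabarti} and \citet{Dutta}. \citet{Yang} gave sufficient conditions
for general regression procedures. He assumed that one procedure has the smaller
loss with probability tending to one, which a gap in $\lambda$ or $\mu$ does not
imply. For singular models, \citet{W2010a} analyzed the case $m=n-1$. To our
knowledge, the other splits have remained open.

One obstacle is the mean of $\CV(m)$. Up to a constant it is the learning curve
$G(m)$, an increment of the expected free energy. Taking a formal difference in
eq.(\ref{eq:F}) suggests
\begin{equation}\label{eq:G}
G(m)=\frac{\lambda}{m}-\frac{\mu-1}{m\log m}+o\Bigl(\frac1{m\log m}\Bigr),
\end{equation}
but a bounded remainder cannot be differenced. This formula was obtained under
the hypothesis that $G$ has an asymptotic expansion \citep{W2001,Aoyagi}. The
hypothesis was later removed for the first term \citep{W2009,W2010b}. We know of
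no proof of the second.

Our approach comes from the widely applicable Bayesian information criterion
(WBIC) of \citet{W2013}. There, ${\cal F}$ is written as an integral of the
posterior mean energy over the inverse temperature $\beta\in[0,1]$. The integrand
is evaluated directly, as $nL_n(w_0)+\lambda/\beta$ plus a fluctuation of order
$\beta^{-1/2}$ which is governed by a parity of the singularities. Thus a single
small $\beta$ reveals $\lambda$. Cross-validation has a parallel identity
\citep{Fong},
\[
{\cal F}=\sum_{m=0}^{n-1}\CV(m),
\]
and we evaluate a single term of this sum, with $m/n$ in the place of $\beta$.
Tempering one sample expresses the mean of that term through a posterior mean
energy. An exact integration by parts then gives this energy to the order at
which $\mu$ appears.

We prove four theorems. Theorem \ref{T:curve} establishes eq.(\ref{eq:G}).
Theorem \ref{T:exp} expands $\CV(m)$ for every split with $m\to\infty$. Theorem
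\ref{T:main} gives necessary and sufficient conditions for consistency, and shows
that the classical rule $m=o(n)$ is not enough in singular models. Theorem
\ref{T:prop} gives the limit law for proportional splits.

Section 2 fixes notation and Section 3 recalls singular learning theory. The
results are stated in Section 4 and proved in Section 5. Section 6 explains how
to apply them, and Sections 7 and 8 contain the discussion and conclusion.

\begin{table}[tb]
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Symbol & Meaning & Definition\\
\hline
$\CV(m)$ & cross-validation loss & eq.(\ref{eq:CV})\\
$G(m)$ & learning curve & eq.(\ref{eq:Gdef})\\
$\lambda,\ \mu$ & RLCT and multiplicity & eq.(\ref{eq:lambda})\\
$\xi_N$ & empirical process & eq.(\ref{eq:xi})\\
$\la\ \ra_{s,\xi}$ & posterior average & eq.(\ref{eq:post})\\
$\Psi_s$ & leave-one-out functional & eq.(\ref{eq:Psi})\\
$\psi$ & influence function & eq.(\ref{eq:psi})\\
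\hline
\end{tabular}
\end{center}
\caption{Principal Symbols}\label{table:1}
\end{table}

\section{Models and Notation}

The principal symbols are listed in Table \ref{table:1}. We write $\EE_X$ for
expectation over a new sample $X\sim q$, and $\|\cdot\|_l$ for the $L^l$ norm of
a random variable. Constants $C$ may change from line to line, and do not depend
on the sample sizes. Put
\[
L(w)=-\EE_X[\log p(X|w)],\qquad L_n(w)=-\frac1n\sum_{i=1}^n\log p(X_i|w).
\]
We assume that $L$ attains a finite minimum $L_0$ at an interior point $w_0$ of
the parameter set $W\subset\RR^d$, and that all minimizers give the same density
$p_0$. This density may differ from $q$. Define
\[
f(x,w)=\log\frac{p_0(x)}{p(x|w)},\quad K(w)=\EE_X[f(X,w)],\quad
K_n(w)=\frac1n\sum_{i=1}^nf(X_i,w).
\]
The learning curve is
\begin{equation}\label{eq:Gdef}
G(m)=\EE[-\log p(X_{m+1}|X_1,\dots,X_m)]-L_0 .
\end{equation}

\section{Singular Learning Theory}

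We use the conditions of \citet{W2013}, with moments of every order.

\vskip3mm\noindent
{\bf Standing Conditions.}\\
(1) $W$ is compact and is cut out by finitely many analytic inequalities.\\
(2) $\varphi$ is a nonnegative analytic function times a positive smooth
function. Neither $\varphi$ nor $K$ vanishes on a nonempty open set.\\
(3) For every $l<\infty$, the map $w\mapsto f(\cdot,w)$ is analytic on a
neighborhood of $W$, with values in $L^l(q)$.\\
(4) $\EE_X[f(X,w)^2]\le CK(w)$ on $W$.
\vskip3mm

The following known theorem is the only result from algebraic geometry that we
need. We use the multi-index notation $u^k=u_1^{k_1}\cdots u_d^{k_d}$.

\begin{Theorem}[Standard form]\label{T:std}
There are a finite disjoint union ${\cal M}$ of compact pieces, a map
$g:{\cal M}\to W$, a measure $\pi$, and functions $\kappa(u)$, $a(x,u)$,
$b(u)\ge0$ with the following properties.\\
(1) One piece, the outer piece, is $\{w\in W:K(w)\ge\epsilon\}$ for some
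$\epsilon>0$. On it, $g$ is the identity, $\kappa=\sqrt K$ and
$d\pi=\varphi\,dw$.\\
(2) Every other piece, called a chart, is a union of closed orthants of a cube
$[-\rho,\rho]^d$ with $\rho<1$. On it, $\kappa=u^k$ and $d\pi=|u^h|du$, for
nonnegative integer multi-indices $k\ne0$ and $h$.\\
(3) $K(g(u))=\kappa(u)^2$ and $f(x,g(u))=\kappa(u)a(x,u)$. For every $l<\infty$,
$a$ is $L^l(q)$-valued analytic near each cube and near the outer piece.\\
(4) $b$ is smooth. In each chart, $b(0)>0$ and $b$ vanishes near the boundary of
the cube. For every measurable $Q\ge0$,
\begin{equation}\label{eq:dom}
\int_{\cal M}Q(g)\,b\,d\pi=\int_WQ\varphi\,dw,\qquad
\int_{\cal M}Q(g)\,d\pi\le C\int_WQ\varphi\,dw .
\end{equation}
\end{Theorem}

\noindent
{\bf Remark.} This is the standard representation of \citet[Chapter 6]{W2009} and
\citet[Theorem 1]{W2013}, combined with a smooth partition of unity. It comes
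from a simultaneous resolution \citep{Hironaka} of $K$, the analytic factor of
$\varphi$, and the functions defining $W$. The inequality in eq.(\ref{eq:dom})
holds because, in a chart, $g$ is one-to-one off a null set and $\varphi(g)|g'|$
is $|u^h|$ times a positive continuous function.

\vskip3mm\noindent
{\bf Definition.} (RLCT and multiplicity) With $1/0=\infty$, put
\begin{equation}\label{eq:lambda}
\lambda=\min_{\rm charts}\min_j\frac{h_j+1}{2k_j},\qquad
J=\Bigl\{j:\frac{h_j+1}{2k_j}=\lambda\Bigr\},\qquad
\mu=\max_{\rm charts}|J|.
\end{equation}
The set $J$ depends on the chart, and its elements are called critical. On the
outer piece $J=\emptyset$. These are the constants in eq.(\ref{eq:F}).

\vskip3mm\noindent
{\bf Definition.} (Totally odd model) A model is totally odd if its standard form
can be chosen so that, in every chart and for every critical $j$, the number
$k_j$ is odd and the chart is invariant under $u_j\mapsto-u_j$.
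\vskip3mm

This strengthens the odd parity of \citet{W2013}, which concerns one critical
coordinate in each chart with $|J|=\mu$.

\vskip3mm\noindent
{\bf Example.} Let $q={\cal N}(0,1)$ and $p(x|w)={\cal N}(\theta(w),1)$, with the
uniform prior on $[-1,1]^d$. Then $f=\theta^2/2-\theta x$ and $K=\theta^2/2$, so
the standing conditions hold for the following four models. Each $K$ is already
a monomial.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Model & $\theta(w)$ & $\lambda$ & $\mu$ & Parity\\
\hline
$O_1$ & $w_1$ & $1/2$ & 1 & totally odd\\
$O_2$ & $w_1w_2$ & $1/2$ & 2 & totally odd\\
$E_1$ & $w_1^2$ & $1/4$ & 1 & even\\
$E_2$ & $w_1^2w_2^2$ & $1/4$ & 2 & even\\
\hline
\end{tabular}
\end{center}

We also need some standard facts on empirical processes. Since
$\EE_X[a(X,u)]=\kappa(u)$, the function $\bar a(x)=\kappa-a(x,\cdot)$ on
${\cal M}$ has mean zero. Put
\begin{equation}\label{eq:xi}
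\xi_N=\frac1{\sqrt N}\sum_{i=1}^N\bar a(X_i),\qquad\text{so that}\qquad
NK_N(g)=N\kappa^2-\sqrt N\kappa\,\xi_N .
\end{equation}
Let $\|\cdot\|$ be the $C^1$ norm, taken over the cubes of the charts and over
finitely many small cubes covering the outer piece. Put
$A(x)=1+\|a(x,\cdot)\|$. For every $l<\infty$, uniformly in $N$ and in constants
$|\varepsilon_i|\le1$,
\begin{gather}
\EE_X[A(X)^l]\le C,\qquad
\EE\Bigl\|\frac1{\sqrt N}\sum_{i=1}^N\varepsilon_i\bar a(X_i)\Bigr\|^l\le C,
\label{eq:mom}\\
\Bigl\|\sup_{u,u'}\Bigl|\frac1N\sum_{i=1}^Na(X_i,u)a(X_i,u')
-\EE_X[a(X,u)a(X,u')]\Bigr|\ \Bigr\|_l\le\frac C{\sqrt N}.\label{eq:cov}
\end{gather}
To see this, use the Sobolev inequality to bound the $C^1$ norm on a cube, or on
a product of two cubes, by $L^l(du)$ norms of finitely many derivatives. Then
apply the Marcinkiewicz--Zygmund inequality to each derivative at each point.
By eq.(\ref{eq:mom}), the Arzel\`a--Ascoli theorem and the central limit theorem,
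$\xi_N$ converges in law in $C({\cal M})$ to a centered gaussian process
$\xi_\infty$.

\section{Main Results}

The standing conditions are assumed throughout. The training size $m=m_n$ is a
deterministic sequence with $1\le m\le n-1$.

\begin{Theorem}[Learning curve]\label{T:curve}
As $m\to\infty$,
\[
G(m)=\frac{\lambda}{m}-\frac{\mu-1}{m\log m}+o\Bigl(\frac1{m\log m}\Bigr).
\]
\end{Theorem}

\begin{Theorem}[Expansion of cross-validation]\label{T:exp}
If $m\to\infty$, then
\[
n\CV(m)=nL_n(w_0)+\frac nm\Bigl(\lambda-\frac{\mu-1+o(1)}{\log m}\Bigr)
+U_n\sqrt{\frac nm}+O_p(1),
\]
where the $o(1)$ term is not random and $\EE[U_n]=0$. There is a mean-zero
function $\psi\in L^2(q)$, independent of the sequence $m$, such that
\[
\Bigl\|U_n-\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i)\Bigr\|_2\to0 .
\]
If the model is totally odd, then $\|U_n\|_2=O(1/\log m)$.
\end{Theorem}

\noindent
{\bf Definition.} A finite family of models for the same $q$ is {\it admissible}
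if the models with the least $L_0$ share the same $p_0$, and exactly one model
minimizes $(L_0,\lambda,-\mu)$ in lexicographic order. By eq.(\ref{eq:F}), the
marginal likelihood selects this model with probability tending to one. The
sequence $m$ is {\it consistent} for the family if minimizing $\CV(m)$ does so
too.
\vskip3mm

The requirement of a shared $p_0$ is automatic if some model contains $q$.

\begin{Theorem}[Main Theorem]\label{T:main}
The sequence $m$ is consistent\\
(1) for every admissible family in which $(L_0,\lambda)$ has a unique minimizer,
if and only if $m\to\infty$ and $m=o(n)$;\\
(2) for every admissible family of totally odd models, if and only if
$m\to\infty$ and $m=o(n/\log n)$;\\
(3) for every admissible family, if and only if $m\to\infty$ and
$m=o(n/\log^2n)$.
\end{Theorem}

Three corollaries accompany these theorems. The first gives the exact selection
probability when the rule in (3) is violated.

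\begin{Corollary}\label{C:prob}
Let two models have the same $p_0$ and $\lambda$, with $\mu_1<\mu_2$ and
$\psi_1\ne\psi_2$. If $m=o(n)$ and $m\log^2m/n\to c\in(0,\infty]$, then
\[
\PP\bigl(\CV_2(m)<\CV_1(m)\bigr)\to
\Phi\Bigl(\frac{\mu_2-\mu_1}{\sqrt c\,\|\psi_1-\psi_2\|_2}\Bigr)<1,
\]
where $\Phi$ is the standard normal distribution function.
\end{Corollary}

The second identifies the split that estimates the free energy.

\begin{Corollary}\label{C:F}
Let $m\to\infty$. Then $n\CV(m)={\cal F}+o_p(\log n)$ if and only if
$m\sim n/\log n$. For $m=\lfloor n/\log n\rfloor$,
\[
n\CV(m)=nL_n(w_0)+\lambda\log n+U_n\sqrt{\log n}+O_p(1).
\]
\end{Corollary}

The third shows that few splits are needed.

\begin{Corollary}\label{C:MC}
Replace the average over all $S$ in eq.(\ref{eq:CV}) by an average over $B$
independent uniform subsets of size $m$, the same for every model. The sufficient
conditions of Theorem \ref{T:main} remain sufficient, provided that $B\to\infty$
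in (1), and $B/\log^2m\to\infty$ in (2) and (3).
\end{Corollary}

The last theorem treats splits in a fixed proportion. The functional
$\Psi_\infty$ is given explicitly in eq.(\ref{eq:Psi}).

\begin{Theorem}[Proportional splits]\label{T:prop}
If $m/n\to\alpha\in(0,1]$, then $n\CV(m)-nL_n(w_0)$ converges in law to
\[
\frac1\alpha\,\EE\bigl[\Psi_\infty(\sqrt\alpha\,\xi_\infty
+\sqrt{1-\alpha}\,\xi_\infty')\bigm|\xi_\infty\bigr],
\]
where $\xi_\infty'$ is an independent copy of $\xi_\infty$.
\end{Theorem}

\section{Proofs of Main Results}

\subsection{First Preparation: Posterior Averages}

For a real number $s\ge2$, put
\[
\tau=\sqrt s\,\kappa(u),\qquad t=\tau^2,\qquad
d\nu_s=s^\lambda(\log s)^{1-\mu}d\pi .
\]
For a continuous function $\xi$ on ${\cal M}$, define
\begin{equation}\label{eq:post}
\la Q\ra_{s,\xi}=\frac1{Z(s,\xi)}\int Q\,e^{-t+\tau\xi}\,b\,d\nu_s,\qquad
Z(s,\xi)=\int e^{-t+\tau\xi}\,b\,d\nu_s .
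\end{equation}
By eq.(\ref{eq:xi}), $\la\ \ra_{N,\xi_N}$ is the posterior average given $N$
samples.

We use logarithmic coordinates in the critical directions. In a chart write
$u=(u_J,v)$, and on every piece put
\[
r=|J|,\quad z_j=-2k_j\log|u_j|\ \ (j\in J),\quad z=\sum_{j\in J}z_j,\quad
y=-\log\kappa^2-z .
\]
In a chart, $y=-\sum_{j\notin J}2k_j\log|v_j|\ge0$. On the outer piece $y$ is
bounded. On every piece,
\begin{equation}\label{eq:z}
z=\log s-\log t-y .
\end{equation}
Let $\gamma_j=h_j-2\lambda k_j>-1$ for $j\notin J$, and
$c_J=\prod_{j\in J}(2k_j)^{-1}$. On each orthant of a chart,
\begin{equation}\label{eq:nu1}
d\nu_s=c_J(\log s)^{1-\mu}\,t^\lambda\,\prod_{j\in J}dz_j\ |v|^\gamma dv ,
\end{equation}
where $|v|^\gamma=\prod_{j\notin J}|v_j|^{\gamma_j}$. On the outer piece the same
formula holds with $K^{-\lambda}\varphi\,dw$ in place of $|v|^\gamma dv$. If
$r\ge1$, write $z_j=z\omega_j$ with $\omega$ in the unit simplex. Then
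\begin{equation}\label{eq:nu2}
d\nu_s=c_J\frac{z^{r-1}}{(\log s)^{\mu-1}}\,t^{\lambda-1}dt\,d\omega\,
|v|^\gamma dv
\end{equation}
on the set of $(t,\omega,v)$ that correspond to points of the orthant.

Let $\nu_\infty$ be the sum of the measures
$c_Jt^{\lambda-1}dt\,d\omega\,|v|^\gamma dv$, $0<t<\infty$, over all orthants of
charts with $r=\mu$. Under $\nu_\infty$ we set $u=(0,v)$ and $\tau=\pm\sqrt t$,
with the sign of $u^k$ on that orthant. Then eq.(\ref{eq:post}) is defined for
$s=\infty$ too. Finally, put
\[
D=t+|\log t|+|y| .
\]

\begin{Lemma}\label{L:post}
There is a constant $c_0>0$ with the following properties.\\
(1) $\sup_{s\ge2}\int e^{-t/2+c_0D}d\nu_s<\infty$.\\
(2) Suppose that $|Q_s|\le Ce^{-t/2+c_0D}$. Suppose also that, in charts with
$r=\mu$ and for almost every $(\tau,v)$, we have
$Q_s(\tau,u_J,v)\to Q(\tau,0,v)$ as $s\to\infty$ and $u_J\to0$. Then
$\int Q_s\,d\nu_s\to\int Q\,d\nu_\infty$.\\
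(3) If $R\ge1+\sup|\xi|$, then $Z(s,\xi)\ge e^{-R^2/2}/C$, and
$\la D^l\ra_{s,\xi}\le C_lR^{2l}$ for every $l>0$.
\end{Lemma}

\noindent(Proof) Choose $c_0<\min(\lambda,1/4)$ such that $\gamma_j-2c_0k_j>-1$
for all $j\notin J$ in all charts. Then $e^{c_0|y|}|v|^\gamma$ is integrable.

If $r\ge1$, then $0\le z\le\log s+|\log t|$. The fraction in eq.(\ref{eq:nu2}) is
therefore at most $C(\log s)^{r-\mu}(1+|\log t|)^{r-1}$. This gives an integrable
majorant independent of $s$. It also shows that charts with $1\le r<\mu$
contribute $O(1/\log s)$.

If $r=\mu$, fix $(t,\omega,v)$ with $y<\infty$ and all $\omega_j>0$. As
$s\to\infty$, we have $z/\log s\to1$ and $u_J\to0$, so dominated convergence
gives the integral against $\nu_\infty$.

If $r=0$, use eq.(\ref{eq:nu1}). The function
$t^\lambda e^{-t/2+c_0(t+|\log t|)}$ is bounded, and it tends to zero almost
everywhere because $t=s\kappa^2\to\infty$. This proves (1) and (2).

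For (3), note that
\begin{equation}\label{eq:sand}
e^{-3t/2-R^2/2}\le e^{-t+\tau\xi}\le e^{-t/2+R^2/2}.
\end{equation}
The integral $\int e^{-3t/2}b\,d\nu_s$ is positive and continuous in $s$. By (2)
and $b(0)>0$, it has a positive limit. This gives the lower bound on $Z$. Then
(1) gives $\la e^{c_0D}\ra_{s,\xi}\le Ce^{R^2}$. Hence the posterior probability
of $D>x$ is at most $\min(1,Ce^{R^2-c_0x})$, and integration in $x$ bounds the
moments. (Q.E.D.)

\subsection{Second Preparation: The Mean Energy}

Put
\[
V=t-\frac{\tau\xi}2-\lambda .
\]
It is known that $\la V\ra_{\infty,\xi}=0$ \citep{W2009}. The next lemma finds
the first correction at finite $s$, which turns out not to depend on $\xi$.

\begin{Lemma}\label{L:energy}
(1) As $s\to\infty$, $(\log s)\la V\ra_{s,\xi}\to1-\mu$, uniformly on sets where
$\|\xi\|$ is bounded.\\
(2) $|(\log N)\la V\ra_{N,\xi_N}|\le C(1+\|\xi_N\|)^4$.
\end{Lemma}

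\noindent(Proof) Consider the vector field
\[
Y=\sum_{j\in J}z_j\frac{\partial}{\partial z_j}
=\sum_{j\in J}u_j\log|u_j|\,\frac{\partial}{\partial u_j}.
\]
In the coordinates $u$, its coefficients are continuous and vanish at $u_J=0$.
By eq.(\ref{eq:z}), $Yt=-zt$ and $Y\tau=-z\tau/2$. Consequently, on an orthant
with $r\ge1$,
\[
\sum_{j\in J}\frac{\partial}{\partial z_j}
\bigl(z_j\,t^\lambda e^{-t+\tau\xi}\,b\bigr)
=t^\lambda e^{-t+\tau\xi}\bigl\{(r+zV+\tau Y\xi)\,b+Yb\bigr\}.
\]
Integrate this over $(z_j)_{j\in J}$. There are no boundary terms, because $b$
vanishes near $|u_j|=\rho$ and $t^\lambda$ decays like $e^{-\lambda z}$. Next
integrate against $|v|^\gamma dv$ and sum over the orthants. On pieces with $r=0$
we have $z=0$ and $Y=0$, so these pieces may be included. Using
eq.(\ref{eq:nu1}) and substituting eq.(\ref{eq:z}), we obtain the exact identity
\begin{equation}\label{eq:virial}
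(\log s)\la V\ra=\la(\log t+y)V\ra-\la r\ra-\la\tau Y\xi\ra
-\frac{\int e^{-t+\tau\xi}\,(Yb)\,d\nu_s}{Z(s,\xi)},
\end{equation}
where $\la\ \ra=\la\ \ra_{s,\xi}$.

By Lemma \ref{L:post}(3), the first three terms on the right are bounded in
absolute value by $C(1+\|\xi\|)^4$. If $(s,\xi)=(N,\xi_N)$, then
$e^{-t+\tau\xi}=e^{-NK_N(g)}$. Since $Yb$ is bounded, eq.(\ref{eq:dom}) bounds
the last term by a constant. This proves (2).

For (1), take any sequence $s\to\infty$ and functions $\xi^{(s)}$ with bounded
$C^1$ norms. After passing to a subsequence, they converge uniformly to some
$\xi$. By eq.(\ref{eq:sand}), Lemma \ref{L:post}(2) applies to each integral in
eq.(\ref{eq:virial}). The last two terms tend to zero, because
\[
|Y\xi^{(s)}|+|Yb|\le C\sum_{j\in J}\bigl|u_j\log|u_j|\bigr| .
\]
Also $\la r\ra\to\mu$. For the first term, fix an orthant and $v$, and put
$P(t)=t^\lambda\exp(-t\pm\sqrt t\,\xi(0,v))$. Then $tP'=-VP$, so
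\[
\int_0^\infty(\log t+y)VP\,\frac{dt}t=-\int_0^\infty(\log t+y)P'\,dt
=\int_0^\infty P\,\frac{dt}t .
\]
Hence $\la(\log t+y)V\ra_{\infty,\xi}=1$. The limit of eq.(\ref{eq:virial}) is
$1-\mu$ along every such subsequence, which proves (1). (Q.E.D.)

\subsection{Third Preparation: Tempering One Sample}

Let $N\ge3$ and $f_i=f(X_i,\cdot)$. Let $\la\ \ra^{i,\beta}$ be the posterior
average given $X_1,\dots,X_N$, with the likelihood of $X_i$ raised to the power
$\beta\in[0,1]$. It equals $\la\ \ra_{s,\xi}$ for
\[
s=N-1+\beta,\qquad
\xi=\frac{\sqrt N\xi_N-(1-\beta)\bar a(X_i)}{\sqrt s}.
\]
Put $R_i=\|\xi_N\|+A(X_i)$. By eq.(\ref{eq:mom}), each moment of $R_i$ is bounded
in $N$. By Lemma \ref{L:post}(3), uniformly in $\beta$,
\begin{equation}\label{eq:fmom}
\la K^l\ra^{i,\beta}\le CR_i^{2l}N^{-l},\qquad
\la|f_i|^l\ra^{i,\beta}\le CR_i^{2l}N^{-l/2}.
\end{equation}
Define $\phi_i(\beta)=-\log\la e^{-\beta f_i}\ra^{i,0}$. Then $\phi_i(0)=0$, and
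\[
\phi_i(1)=\log\frac{p_0(X_i)}{p(X_i|X_{\{1,\dots,N\}\setminus\{i\}})}.
\]
The derivatives of $\phi_i$ are, up to sign, cumulants of $f_i$. Thus
\begin{equation}\label{eq:phi}
\phi_i'=\la f_i\ra^{i,\beta},\qquad \phi_i''=-\Var^{i,\beta}(f_i),\qquad
|\phi_i'''|\le CR_i^6N^{-3/2}.
\end{equation}
Put $H_N=\sum_{i=1}^N\phi_i(1)$. This is a symmetric function of
$X_1,\dots,X_N$, and $\EE[H_N]=NG(N-1)$. For $2\le s\le\infty$, define
\begin{equation}\label{eq:Psi}
\Psi_s(\xi)=\la t-\tau\xi\ra_{s,\xi}
+\frac12\EE_X\Bigl[\la\tau^2a(X,\cdot)^2\ra_{s,\xi}
-\la\tau a(X,\cdot)\ra_{s,\xi}^2\Bigr].
\end{equation}
We write $\partial^j\Psi_s$ for its $j$th derivative with respect to $\xi$.

\begin{Lemma}\label{L:H}
(1) For $j\ge0$ and $R=1+\sup|\xi|$, uniformly in $s$,
\[
|\partial^j\Psi_s(\xi)[\eta_1,\dots,\eta_j]|\le C_jR^{j+2}\prod_i\sup|\eta_i| .
\]
(2) If $s\to\infty$ and $\xi^{(s)}\to\xi$ uniformly, then
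$\Psi_s(\xi^{(s)})\to\Psi_\infty(\xi)$, and
$\partial\Psi_s(\xi^{(s)})[\eta]\to\partial\Psi_\infty(\xi)[\eta]$ for continuous
$\eta$.\\
(3) $\|H_N-\Psi_N(\xi_N)\|_2\le CN^{-1/2}$. In particular, $\|H_N\|_2\le C$.
\end{Lemma}

\noindent(Proof) The derivative of $\la Q\ra_{s,\xi}$ in the direction $\eta$ is
$\la Q\tau\eta\ra-\la Q\ra\la\tau\eta\ra$. Hence $\partial^j\Psi_s$ is a finite
sum of products of posterior averages, some under $\EE_X$, of total degree at
most $j+2$ in $\tau$ and $\xi$. Now (1) follows from Lemma \ref{L:post}(3).
Statement (2) follows from Lemma \ref{L:post}(2) and dominated convergence in
$X$.

For (3), expand $\phi_i(0)=0$ around $\beta=1$. By eq.(\ref{eq:phi}),
\[
\phi_i(1)=\la f_i\ra+\frac12\bigl(\la f_i^2\ra-\la f_i\ra^2\bigr)
+O(R_i^6N^{-3/2}),
\]
where $\la\ \ra=\la\ \ra_{N,\xi_N}$. Sum over $i$. We have
$\sum_if_i=t-\tau\xi_N$ and $f_i=\tau a(X_i,\cdot)/\sqrt N$. The main terms
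therefore give eq.(\ref{eq:Psi}), with $\EE_X$ replaced by the empirical mean.
This replacement changes the value by at most $\la t\ra$ times the supremum in
eq.(\ref{eq:cov}), which is $O(N^{-1/2})$ in $L^2$. The remainders also sum to
$O(N^{-1/2})$ in $L^2$. (Q.E.D.)

\subsection{Proof of Theorem \ref{T:curve}}

Let $N=m+1$. By the trapezoid rule and eq.(\ref{eq:phi}),
\[
G(m)=\EE\int_0^1\phi_N'(\beta)\,d\beta
=\frac12\EE[\phi_N'(0)+\phi_N'(1)]+O(N^{-3/2}).
\]
Since $X_N$ is independent of the other samples,
$\EE[\phi_N'(0)]=\EE\la K\ra^{N,0}$. By symmetry,
$\EE[\phi_N'(1)]=\EE\la K_N\ra^{N,1}$. The $\beta$-derivative of
$\la K\ra^{N,\beta}$ is minus the posterior covariance of $K$ and $f_N$, which is
$O(R_N^4N^{-3/2})$ by eq.(\ref{eq:fmom}). Therefore
\[
NG(m)=\frac12\EE\la NK+NK_N\ra^{N,1}+O(N^{-1/2})
=\lambda+\EE\la V\ra_{N,\xi_N}+O(N^{-1/2}).
\]
The sequence $\|\xi_N\|$ is tight, so Lemma \ref{L:energy}(1) gives
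$(\log N)\la V\ra_{N,\xi_N}\to1-\mu$ in probability. These variables are
uniformly integrable by Lemma \ref{L:energy}(2) and eq.(\ref{eq:mom}). Hence
\[
NG(m)=\lambda-\frac{\mu-1+o(1)}{\log N}.
\]
After division by $N$, replacing $N$ by $m$ costs $O(m^{-2})$. (Q.E.D.)

\subsection{Proof of Theorem \ref{T:exp}}

Again let $N=m+1$. Grouping the terms of eq.(\ref{eq:CV}) by $T=S\cup\{i\}$ gives
\begin{equation}\label{eq:U}
n\CV(m)-nL_n(w_0)=\frac nN\binom nN^{-1}\sum_{|T|=N}H_N(X_T).
\end{equation}

\noindent{\it Step 1: decomposition.}
Take the orthogonal decomposition \citep{Hoeffding,Efron}
\[
H_N=\EE[H_N]+\sum_{\emptyset\ne I\subset\{1,\dots,N\}}\chi_{|I|}(X_I),\qquad
\Var(H_N)=\sum_{j\ge1}\binom Nj\|\chi_j\|_2^2 .
\]
A given set of size $j$ lies in a fraction $\binom Nj/\binom nj\le(N/n)^j$ of the
sets $T$. The terms of order $j\ge2$ in eq.(\ref{eq:U}) thus have total variance
\[
\frac{n^2}{N^2}\sum_{j\ge2}\frac{\binom Nj}{\binom nj}\binom Nj\|\chi_j\|_2^2
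\le\Var(H_N)\le C .
\]
For a symmetric statistic $Q$ of $N$ samples, write
\[
\Pi Q(x)=\sqrt N\bigl(\EE[Q|X_1=x]-\EE[Q]\bigr).
\]
Orthogonality gives $\|\Pi Q\|_2\le\|Q\|_2$. With $\psi_N=\Pi H_N$, we have shown
that
\begin{equation}\label{eq:dec}
n\CV(m)=nL_n(w_0)+nG(m)+\frac1{\sqrt N}\sum_{i=1}^n\psi_N(X_i)+O_p(1).
\end{equation}
Put $U_n=\sqrt{m/N}\;n^{-1/2}\sum_i\psi_N(X_i)$. Theorem \ref{T:curve} now gives
the stated expansion. It remains to prove that $\psi_N$ converges in $L^2(q)$,
and that $\|\psi_N\|_2=O(1/\log N)$ in the totally odd case.

\vskip2mm\noindent{\it Step 2: convergence of $\psi_N$.}
By Lemma \ref{L:H}(3), $\|\psi_N-\Pi\Psi_N(\xi_N)\|_2\le CN^{-1/2}$. Write
$\xi_N=\zeta_N+\bar a(X_1)/\sqrt N$, where $\zeta_N$ is independent of $X_1$.
Taylor's formula, Lemma \ref{L:H}(1) and $\EE_X[\bar a(X)]=0$ give
\begin{equation}\label{eq:lin}
\Pi\Psi_N(\xi_N)(x)=\EE\,\partial\Psi_N(\zeta_N)[\bar a(x)]
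+O\bigl(N^{-1/2}A(x)^6\bigr).
\end{equation}
The process $\zeta_N$ converges in law to $\xi_\infty$. By Lemma \ref{L:H}(2),
the extended continuous mapping theorem and uniform integrability, the first term
on the right converges to
\begin{equation}\label{eq:psi}
\psi(x)=\EE\,\partial\Psi_\infty(\xi_\infty)[\bar a(x)].
\end{equation}
That term is bounded by $CA(x)$, so $\psi_N\to\psi$ in $L^2(q)$.

\vskip2mm\noindent{\it Step 3: the odd part of $\Psi_s$.}
Assume that the model is totally odd. Write $\Psi_s=\Psi_s^++\Psi_s^-$, where
$\Psi_s^\pm(\xi)=\{\Psi_s(\xi)\pm\Psi_s(-\xi)\}/2$. Let $R=1+\|\xi\|$.

In a chart with $r\ge1$, let $\iota$ change the sign of the critical coordinate
with the largest $z_j$. This involution is defined almost everywhere. It
preserves the chart, $\nu_s$ and $D$, and it sends $\tau$ to $-\tau$. The largest
$z_j$ is at least $z/d$. Hence, for a small constant $\delta\in(0,c_0/2)$,
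\[
|\iota u-u|\le2e^{-\delta z},\qquad e^{-\delta z}\le s^{-\delta}e^{\delta D},
\]
where the second inequality follows from eq.(\ref{eq:z}). For $j=0,1,2$, put
\[
I_j(\eta,\xi)=\int\tau^j\eta\,e^{-t+\tau\xi}\,b\,d\nu_s .
\]
In $I_j(\eta,-\xi)$, change variables by $\iota$. The integrand becomes that of
$(-1)^jI_j(\eta,\xi)$, except that $\eta$, $\xi$ and $b$ are evaluated at
$\iota u$. By the mean value theorem with $\tau$ fixed, the two integrands differ
by at most
\[
C\|\eta\|R\,(1+|\tau|)^3\,e^{-t/2+R^2/2}\,s^{-\delta}e^{\delta D}.
\]
On pieces with $r=0$, each integrand separately has this bound, because there
$1=e^{-\delta z}\le s^{-\delta}e^{\delta D}$. By Lemma \ref{L:post}(1),
\[
|I_j(\eta,-\xi)-(-1)^jI_j(\eta,\xi)|\le C\|\eta\|\,s^{-\delta}e^{R^2}.
\]
Apply this to the numerators and denominators in eq.(\ref{eq:Psi}), with
$\eta=1,\ \xi,\ a(X,\cdot)$ and $a(X,\cdot)^2$. The lower bound on $Z$ gives
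$|\Psi_s^-(\xi)|\le Cs^{-\delta}e^{C_1R^2}$ for some $C_1$. Use this bound when
$C_1R^2\le(\delta/2)\log s$, and otherwise use $|\Psi_s^-(\xi)|\le CR^2$. In both
cases,
\[
|\Psi_s^-(\xi)|\le CR^4/\log s .
\]
Therefore $\|\Pi\Psi_N^-(\xi_N)\|_2\le C/\log N$.

\vskip2mm\noindent{\it Step 4: the even part of $\Psi_s$.}
The functional $\Psi_N^+$ satisfies the bounds of Lemma \ref{L:H}(1), so
eq.(\ref{eq:lin}) holds for it too. Fix $\eta$ and put
$\Gamma(\xi)=\partial\Psi_N^+(\xi)[\eta]$. This is an odd function of $\xi$.

Following Lindeberg's replacement method, pass from $\zeta_N$ to $-\zeta_N$ by
changing the sign of one summand at a time. If $\zeta$ is the sum of the other
terms, one step changes the expectation of $\Gamma$ by
\[
\EE\Bigl[\Gamma\Bigl(\zeta-\frac{\bar a(X_i)}{\sqrt N}\Bigr)
-\Gamma\Bigl(\zeta+\frac{\bar a(X_i)}{\sqrt N}\Bigr)\Bigr].
\]
In the Taylor expansion at $\zeta$, the terms of orders zero and two cancel. The
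term of order one has mean zero, because $X_i$ is independent of $\zeta$. The
expected remainder is $O(N^{-3/2}\sup|\eta|)$ by Lemma \ref{L:H}(1) and
eq.(\ref{eq:mom}). Summing the steps gives
\[
2\,|\EE\Gamma(\zeta_N)|=|\EE\Gamma(\zeta_N)-\EE\Gamma(-\zeta_N)|
\le CN^{-1/2}\sup|\eta| .
\]
Taking $\eta=\bar a(x)$, we get $\|\Pi\Psi_N^+(\xi_N)\|_2\le CN^{-1/2}$. Together
with Step 3, this proves $\|\psi_N\|_2=O(1/\log N)$. (Q.E.D.)

\subsection{Proof of Corollary \ref{C:prob}}

The hypotheses imply $m\to\infty$. By Theorem \ref{T:exp} and $m=o(n)$,
\[
\sqrt{nm}\,\{\CV_1(m)-\CV_2(m)\}
=\frac{\mu_2-\mu_1+o(1)}{\sqrt{m\log^2m/n}}
+\frac1{\sqrt n}\sum_{i=1}^n(\psi_1-\psi_2)(X_i)+o_p(1).
\]
The central limit theorem completes the proof. (Q.E.D.)

\subsection{Proof of Theorem \ref{T:main}}

For $j=1,2$, the conditions $m\log^jn=o(n)$ and $m\log^jm=o(n)$ are equivalent.
Indeed, both hold along indices with $m\le\sqrt n$, and elsewhere
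$\log m\ge(\log n)/2$.

\vskip2mm\noindent{\it Sufficiency.}
If $m\to\infty$, Theorem \ref{T:exp} gives $\CV(m)\to L_0$ in probability. Models
whose $L_0$ is not the least are therefore rejected. The remaining models share
$L_n(w_0)$. Compare one of them with the best model, on the scale $n\CV(m)$.

If its $\lambda$ is larger, the deterministic difference is positive and of order
$n/m$, while the random difference is $O_p(\sqrt{n/m})$. The first dominates when
$m=o(n)$. This proves sufficiency in (1).

If its $\lambda$ is the same and its $\mu$ is smaller, the deterministic
difference is positive and of order $n/(m\log m)$. This dominates $\sqrt{n/m}$
when $m\log^2m=o(n)$, which proves sufficiency in (3). For totally odd models the
random difference is $O_p(1+\sqrt{n/m}/\log m)$. It is dominated when
$m\log m=o(n)$, which proves sufficiency in (2).

\vskip2mm\noindent{\it Necessity of $m\to\infty$.}
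Suppose that $m$ is constant along a subsequence. Let $q={\cal N}(0,1)$. The
model $O_1$ has $G(m)>0$, because its predictive distribution has variance
greater than one. Compare it with the model ${\cal N}(w,1+\varepsilon)$, with the
uniform prior on $|w|\le\varepsilon$. This model is totally odd and has a larger
$L_0$, so the pair belongs to all three classes. By convexity, its predictive
distribution has Kullback--Leibler distance from $q$ less than $G(m)$ if
$\varepsilon$ is small. By the law of large numbers for U-statistics,
cross-validation selects it with probability tending to one.

\vskip2mm
From now on let $m\to\infty$ and $q={\cal N}(0,I_2)$ on $\RR^2$. Given two models
from the Example, let the first have mean $(\theta(w),0)$ and the second have
mean $(0,\theta(w))$, both with covariance $I_2$. Their centered scores
\[
\Delta_j=n\CV_j(m)-nL_n(w_0)-nG_j(m)\qquad(j=1,2)
\]
are independent, because they use different coordinates of the samples. For each
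model, let $x_i$ denote the coordinate of $X_i$ that it uses, and put
$Z_T=N^{-1/2}\sum_{i\in T}x_i$ and $\vartheta=\sqrt N\theta$.

\vskip2mm\noindent{\it Necessity in (1) and (2).}
Let the first model be $O_1$. Given $X_T$, the posterior of $\vartheta$ is
${\cal N}(Z_T,1)$ truncated to $[-\sqrt N,\sqrt N]$. By eq.(\ref{eq:Psi}),
\[
\Psi_N=\Bigl\la\frac{\vartheta^2}2-\vartheta Z_T\Bigr\ra
+\frac{\Var(\vartheta)}2+\frac{\Var(\vartheta^2)}{8N}.
\]
The truncation has an exponentially small effect unless $|Z_T|>\sqrt N/2$, an
event of exponentially small probability. Hence Lemma \ref{L:H} gives
\[
\|H_N(X_T)-(1-Z_T^2/2)\|_2=O(N^{-1/2}).
\]
The average of $Z_T^2$ over $T$ is
\[
\frac1n\sum_ix_i^2+\frac{N-1}{n(n-1)}\sum_{i\ne j}x_ix_j .
\]
Along any subsequence with $m\ge cn/\log n$ for some $c>0$, eq.(\ref{eq:U}) gives
\[
\Delta_1=-\frac1{2n}\sum_{i\ne j}x_ix_j+o_p(1).
\]
This converges in law to $(1-Z^2)/2$ with $Z\sim{\cal N}(0,1)$, which is
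unbounded below.

If $m\ne o(n)$, take a subsequence with $m\ge cn$, and let the second model be
$E_1$. If $m\ne o(n/\log n)$, take a subsequence with $m\ge cn/\log n$, and let
the second model be $O_2$. These pairs belong to the classes in (1) and (2),
respectively, and in each the second model is the best. In both cases, Theorems
\ref{T:curve} and \ref{T:exp} show that $n(G_1-G_2)$ is bounded and $\Delta_2$ is
tight. Since
\[
n(\CV_1-\CV_2)=\Delta_1-\Delta_2+n(G_1-G_2),
\]
independence shows that $\PP(\CV_1<\CV_2)$ is bounded away from zero along the
subsequence.

\vskip2mm\noindent{\it Necessity in (3).}
By (1) we may assume $m=o(n)$. If $m\ne o(n/\log^2n)$, pass to a subsequence with
$m\log^2m/n\to c\in(0,\infty]$. Take the models $E_1$ and $E_2$, of which the
second is the best.

In both models $\kappa=\theta/\sqrt2\ge0$ and $\bar a(x)=\sqrt2\,x$, where $x$ is
the relevant coordinate. Thus $\xi_\infty$ is the constant function $\sqrt2Z$.
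Under $\la\ \ra_{\infty,\sqrt2Z}$, the variable $\vartheta=\sqrt2\tau$ has
density proportional to
\[
\vartheta^{-1/2}e^{-\vartheta^2/2+\vartheta Z}\qquad(\vartheta>0).
\]
Let $M(Z)$ be its mean. Then $M>0$ and $M'=\Var(\vartheta)>0$. Integration by
parts gives $\la\vartheta^2-\vartheta Z\ra=1/2$, so
\[
\Psi_\infty(\sqrt2Z)=\Bigl\la\frac{\vartheta^2}2-\vartheta Z\Bigr\ra
+\frac{\Var(\vartheta)}2=\frac{1-M(Z)^2}2 .
\]
By eq.(\ref{eq:psi}), $\psi(x)=-\EE[M(Z)M'(Z)]\,x\ne0$. The two models use
different coordinates, so $\psi_1\ne\psi_2$. Corollary \ref{C:prob}, applied
along the subsequence, shows that $m$ is not consistent. (Q.E.D.)

\subsection{Proof of Corollary \ref{C:F}}

Put $\varrho_n=n/(m\log n)$. By Theorem \ref{T:exp} and eq.(\ref{eq:F}),
\[
\frac{n\CV(m)-{\cal F}}{\log n}
=\varrho_n(\lambda+o(1))-\lambda+O_p\bigl(\sqrt{\varrho_n/\log n}\bigr)+o_p(1).
\]
Since $\lambda>0$, this tends to zero in probability exactly when
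$\varrho_n\to1$. For $m=\lfloor n/\log n\rfloor$ we have
$n/m=\log n+O(\log^2n/n)$ and $n/(m\log m)\to1$. The second statement now follows
from Theorem \ref{T:exp}. (Q.E.D.)

\subsection{Proof of Corollary \ref{C:MC}}

We may assume $m\le n/2$. Write the randomized loss as $\hat L+\hat C$, where
$\hat L$ is the same average with $p(X_i|X_S)$ replaced by $p_0(X_i)$. Then
$\hat L\to L_0$ in $L^1$, and $\hat L$ is common to models with the same $p_0$.
Given the samples, $\hat C$ is a mean of $B$ independent terms, each with mean
$\CV(m)-L_n(w_0)$.

Let $\ell=\phi_N(1)$ and $\bar\ell=\EE[\ell|X_1,\dots,X_m]$. Expanding $\phi_N$
around $\beta=0$ gives $\ell=\la f_N\ra^{N,0}+O(R_N^4/N)$. The conditional mean
of $\la f_N\ra^{N,0}$ is $\la K\ra^{N,0}$. By eq.(\ref{eq:fmom}), it follows that
$\EE[\ell^2]\le C/m$ and $\EE[\bar\ell^{\,2}]\le C/m^2$. The test samples are
independent given the training samples, so each of the $B$ terms has second
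moment at most
\[
\EE[\bar\ell^{\,2}]+\frac{\EE[\ell^2]}{n-m}\le\frac C{m^2}.
\]
Hence $n\hat C=n\CV(m)-nL_n(w_0)+O_p(n/(m\sqrt B))$. The extra error is
$o_p(n/m)$ if $B\to\infty$, and $o_p(n/(m\log m))$ if $B/\log^2m\to\infty$. The
proof of sufficiency above then applies. (Q.E.D.)

\subsection{Proof of Theorem \ref{T:prop}}

Let $\xi_T=N^{-1/2}\sum_{i\in T}\bar a(X_i)$. By eq.(\ref{eq:U}) and Lemma
\ref{L:H}(3), it suffices to find the limit law of the average of $\Psi_N(\xi_T)$
over all $T$. Draw $B$ independent uniform subsets $T_1,\dots,T_B$ of size $N$.
The average over these differs from the full average by $O(B^{-1/2})$ in $L^2$,
uniformly in $n$.

For fixed $B$, the subsets divide $\{1,\dots,n\}$ into $2^B$ cells whose
proportions converge in probability. In particular, $|T_i\cap T_j|/N\to\alpha$
for $i\ne j$. Apply the central limit theorem in $C({\cal M})$ to each cell. Then
$(\xi_{T_j})_{j\le B}$ converges in law to
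$(\sqrt\alpha\,\xi_\infty+\sqrt{1-\alpha}\,\xi_\infty^{(j)})_{j\le B}$, where the
$\xi_\infty^{(j)}$ are further independent copies. By Lemma \ref{L:H}(2), the
average of $\Psi_N(\xi_{T_j})$ converges in law to
\[
\frac1B\sum_{j=1}^B\Psi_\infty
\bigl(\sqrt\alpha\,\xi_\infty+\sqrt{1-\alpha}\,\xi_\infty^{(j)}\bigr).
\]
Let $B\to\infty$ and apply the law of large numbers conditionally on
$\xi_\infty$. (Q.E.D.)

\section{How to Choose the Split}

This section applies the theorems to two selection problems.

Consider first reduced rank regression with six isotropic gaussian inputs, six
outputs, and positive smooth priors on large parameter sets. Let the true map
have rank three and distinct nonzero singular values. Ranks one and two have a
larger $L_0$. Ranks $3,4,5,6$ have $\lambda=13.5,\ 15,\ 16,\ 17$
\citep{Aoyagi,W2013}. By Theorem \ref{T:main}(1) and Corollary \ref{C:MC}, the
true rank is selected with probability tending to one whenever $m\to\infty$,
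$m=o(n)$ and the number of random splits tends to infinity, however slowly.

Ties in $\lambda$ occur in equally simple problems. Take the linear network with
regression function $\sum_{j=1}^Ha_jb_jx$, and let the true function be zero.
Then $(\lambda,\mu)=(1/2,2)$ for $H=1$ and $(1/2,1)$ for $H=2$ \citep{Aoyagi}.
The marginal likelihood prefers the smaller network only because of its
multiplicity.

In practice $\lambda$, $\mu$ and the parity are unknown, since they depend on
$q$. Theorem \ref{T:main}(3) gives rules that use none of them. One example is
$m=\lfloor n/\log^3n\rfloor$ with $B=\lceil\log^3n\rceil$ random splits. These
training sets contain about $n$ samples in total. The guarantee is asymptotic,
and we do not claim that this choice is good at a moderate sample size.

\section{Discussion}

We discuss the relation to WBIC, the role of parity, and the scope of the
results.

\subsection{WBIC and Cross-Validation}

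At $\beta=\beta_0/\log n$, \citet[Theorem 4]{W2013} expands the tempered mean
energy as $nL_n(w_0)+\lambda/\beta$, plus a gaussian term of order
$\beta^{-1/2}$, plus $O_p(1)$. Theorem \ref{T:exp} has the same form with
$\beta=m/n$. At that temperature the multiplicity term is of constant order, and
so it is hidden in the remainder.

As a result, estimating the free energy and reproducing its choice require
different splits. By Corollary \ref{C:F}, the first requires $m\sim n/\log n$. At
this split, Corollary \ref{C:prob} shows that cross-validation chooses between
$E_1$ and $E_2$, placed on different coordinates, with limiting probability one
half. The marginal likelihood chooses $E_2$ with probability tending to one.

\subsection{The Role of Parity}

Suppose only that each chart with $|J|=\mu$ has one critical coordinate with odd
$k_j$ in which the chart is symmetric. Then $\nu_\infty$ is invariant under
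$\tau\mapsto-\tau$. Hence $\Psi_\infty$ is even, and $\psi=0$ by
eq.(\ref{eq:psi}). This is the counterpart of the vanishing of the gaussian term
in WBIC. Theorem \ref{T:main}(2) needs a rate for $\psi_N\to0$, which we obtained
by imposing symmetry on all critical coordinates. We have not determined the
threshold under the weaker condition.

\subsection{Scope}

The conditions in Theorem \ref{T:main} are necessary for the stated classes of
families. A particular family may allow a larger training set. Our results
concern Bayes predictive distributions, and do not cover cross-validation of
maximum likelihood estimators. They also rely on the standing conditions.
Condition (3) can fail for normal mixtures, and condition (4) can fail when a
singular model does not contain the truth.

\section{Conclusion}

We determined the training sizes for which Bayes cross-validation is consistent
in analytic singular models. The sharp thresholds are $n$ when the RLCTs separate
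the models, $n/\log n$ for totally odd models, and $n/\log^2n$ in general. We
also proved the second-order formula for the Bayes learning curve without
assuming that an expansion exists.

\begin{thebibliography}{99}

\bibitem[Aoyagi and Watanabe(2005)]{Aoyagi}
M.~Aoyagi and S.~Watanabe. Stochastic complexities of reduced rank regression in
Bayesian estimation. {\it Neural Networks}, 18:924--933, 2005.

\bibitem[Chakrabarti and Ghosh(2007)]{Chakrabarti}
A.~Chakrabarti and J.~K. Ghosh. Some aspects of Bayesian model selection for
prediction. In {\it Bayesian Statistics 8}. Oxford University Press, 2007.

\bibitem[Drton and Plummer(2017)]{Drton}
M.~Drton and M.~Plummer. A Bayesian information criterion for singular models.
{\it Journal of the Royal Statistical Society B}, 79:323--380, 2017.

\bibitem[Dutta et~al.(2015)]{Dutta}
R.~Dutta, M.~Bogdan, and J.~K. Ghosh. Model selection and multiple testing: a
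Bayesian and empirical Bayes overview and some new results. arXiv:1510.00547,
2015.

\bibitem[Efron and Stein(1981)]{Efron}
B.~Efron and C.~Stein. The jackknife estimate of variance. {\it Annals of
Statistics}, 9:586--596, 1981.

\bibitem[Fong and Holmes(2020)]{Fong}
E.~Fong and C.~C. Holmes. On the marginal likelihood and cross-validation.
{\it Biometrika}, 107:489--496, 2020.

\bibitem[Hironaka(1964)]{Hironaka}
H.~Hironaka. Resolution of singularities of an algebraic variety over a field of
characteristic zero. {\it Annals of Mathematics}, 79:109--326, 1964.

\bibitem[Hoeffding(1948)]{Hoeffding}
W.~Hoeffding. A class of statistics with asymptotically normal distribution.
{\it Annals of Mathematical Statistics}, 19:293--325, 1948.

\bibitem[Shao(1993)]{Shao93}
J.~Shao. Linear model selection by cross-validation. {\it Journal of the American
Statistical Association}, 88:486--494, 1993.

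\bibitem[Shao(1997)]{Shao97}
J.~Shao. An asymptotic theory for linear model selection. {\it Statistica
Sinica}, 7:221--264, 1997.

\bibitem[Watanabe(2001)]{W2001}
S.~Watanabe. Algebraic analysis for nonidentifiable learning machines.
{\it Neural Computation}, 13:899--933, 2001.

\bibitem[Watanabe(2009)]{W2009}
S.~Watanabe. {\it Algebraic Geometry and Statistical Learning Theory}. Cambridge
University Press, 2009.

\bibitem[Watanabe(2010a)]{W2010a}
S.~Watanabe. Asymptotic equivalence of Bayes cross validation and widely
applicable information criterion in singular learning theory. {\it Journal of
Machine Learning Research}, 11:3571--3594, 2010.

\bibitem[Watanabe(2010b)]{W2010b}
S.~Watanabe. Asymptotic learning curve and renormalizable condition in
statistical learning theory. {\it Journal of Physics: Conference Series},
233:012014, 2010.

\bibitem[Watanabe(2013)]{W2013}
S.~Watanabe. A widely applicable Bayesian information criterion. {\it Journal of
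Machine Learning Research}, 14:867--897, 2013.

\bibitem[Yang(2007)]{Yang}
Y.~Yang. Consistency of cross validation for comparing regression procedures.
{\it Annals of Statistics}, 35:2450--2473, 2007.

\bibitem[Zhang(1993)]{Zhang}
P.~Zhang. Model selection via multifold cross validation. {\it Annals of
Statistics}, 21:299--313, 1993.

\end{thebibliography}

\end{document}
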